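# A Sharp Existence Criterion for Optimal Control Problems Governed by Kirchhoff-Type Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a Kirchhoff-type variational inequality with a nonnegative upper obstacle and a nonlinearity of growth $|t|^{p-1}$, $2<p\le 2^*$. Wang, Wu and Zhou found an optimal control for exponents below $\min\{4,2^*\}$ when one parameter is large and another is small. We remove both parameter restrictions in that range and treat the remaining exponents up to $2^*$. Suppose that the nonlinearity is asymptotic to a power at $-\infty$ and is of lower order between zero and the obstacle. The Kirchhoff function need only be continuous, positive on $(0,\infty)$ and bounded away from zero at infinity. We give a necessary and sufficient condition for the solvability of all feasible problems with such a nonlinearity, a weakly compact control set, a completely continuous control operator and a weakly lower semicontinuous cost.

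## 1. Introduction

Throughout, $\Omega\subset\mathbb R^N$ is a smooth bounded domain. The space $X=H_0^1(\Omega)$ carries the inner product $(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$ and the norm $\|\cdot\|$. We write $|\cdot|_s$ for the $L^s$ norm and $u^\pm=\max\{\pm u,0\}$. We put $2^*=2N/(N-2)$ if $N\ge3$ and $2^*=\infty$ otherwise. Given a measurable obstacle $\psi:\Omega\to[0,\infty]$, set
$$\mathcal K_\psi=\{u\in X: u\le\psi\ \text{a.e. in }\Omega\}.$$
For a control set $\mathcal U$, a map $\tau:\mathcal U\to X^*$ and a cost $J:\mathcal U\times\mathcal K_\psi\to\mathbb R$, we consider the problem
$$(\mathcal P)\qquad \text{minimize } J(w,u)\quad\text{subject to } w\in\mathcal U,\ u\in S(w).$$
Here $\lambda,\mu>0$, and $S(w)$ consists of all $u\in\mathcal K_\psi$ such that
$$h(\|u\|)(u,v-u)\ge\lambda\int_\Omega f(x,u)(v-u)\,dx-\mu\langle\tau(w),v-u\rangle\qquad\forall v\in\mathcal K_\psi. \tag{1}$$
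We call $(\mathcal P)$ *feasible* if $S(w)\neq\emptyset$ for some $w\in\mathcal U$. Kirchhoff's model corresponds to $h(t)=a+bt^2$ with $a,b>0$.

Kirchhoff equations without an obstacle have a large literature. Alves, Corrêa and Ma [2] related them to the Lane–Emden equation by rescaling the unknown. For positive solutions, resonance at cubic growth and a priori bounds, see [3–5]. At the critical exponent, Hebey [6] and Faraci, Farkas and Kristály [7] proved the Palais–Smale condition for $h(t)=a+bt^2$ and $N\geq 4$ under a strict inequality on $a^{(N-4)/2}b$. Semilinear variational inequalities were treated by degree theory in [8] and by minimax methods in [9, 10]. A fractional Kirchhoff inequality was studied in [11].

For the control of variational inequalities of monotone type we refer to [12, 13]. For the control of nonmonotone equations, which may have several states or none, see [14–16]. Control problems for Kirchhoff equations appear in [17, 18]. The work closest to ours is that of Wang, Wu and Zhou [1]. They assume that $h>a>0$, that $h(t)/t^2\to b>0$, and that $|f(x,t)|\le C(1+|t|^{q-1})$ with $q<\min\{4,2^*\}$. Under two further conditions on the primitive of $f$, they prove that $(\mathcal P)$ has a solution for large $\lambda$ and small $\mu$ [1, Theorem 5]. In their argument, $q<4$ bounds the states and $q<2^*$ gives compactness.

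Our aim is to determine what happens without these two restrictions. Fix a finite exponent $p\in(2,2^*]$ and put
$$b_-=\liminf_{t\to\infty}\frac{h(t)}{t^{p-2}},\qquad b_+=\limsup_{t\to\infty}\frac{h(t)}{t^{p-2}},\qquad \gamma_p=\sup_{\|u\|=1}|u|_p^p .$$
Thus $\gamma_{2^*}=S_N^{-2^*/2}$, where $S_N$ is the best Sobolev constant. For $p<2^*$, let $\mathcal V$ be the set of positive solutions $V\in X$ of $-\Delta V=V^{p-1}$ in $\Omega$.

Consider nonlinearities that behave like $\kappa|t|^{p-2}t$ as $t\to-\infty$, with $\kappa>0$, and are of lower order for $0\le t\le\psi(x)$. An example is $f=|t|^{p-2}t$ with $\psi\in L^p(\Omega)$. Write $\nu=\lambda\kappa$. Under the standing hypotheses of Section 2, Theorem 5 gives the following criterion. For $p<2^*$, all feasible problems in this class have a solution **if and only if**
$$\nu\|V\|^{2-p}\notin[b_-,b_+]\qquad\text{for every }V\in\mathcal V. \tag{2}$$
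For $p=2^*$, they all have a solution **if and only if**
$$b_->\nu\gamma_p \tag{3}$$
and
$$h(t)\ge\nu\gamma_p\,t^{p-2}\qquad\text{for every }t>0. \tag{4}$$
The function $h$ need not be monotone, may vanish at $0$, and has no prescribed growth. For $h(t)=a+bt^2$ and $\kappa=1$, the criterion reads as follows (Theorem 6).

| Exponent | Values of $\lambda$ for which all feasible problems in the class are solvable |
|---|---|
| $p<2^*$, $p\ne4$ | all $\lambda>0$ |
| $p=4$, $N\le3$ | all $\lambda>0$ outside a nonempty finite set |
| $p=2^*$, $N=3$ | none |
| $p=2^*$, $N=4$ | $0<\lambda<bS_4^2$ |
| $p=2^*$, $N\ge5$ | $0<\lambda\le\lambda_N$, with $\lambda_N$ given by (17) |

The sufficient condition of Theorem 4(i) uses only an upper bound on $|f|$. It contains [1, Theorem 5], now for all $\lambda,\mu>0$. The number $\lambda_N$ corresponds to the Palais–Smale constant of [6, 7]. We show that it is the exact threshold for the control problem and that existence persists at the endpoint. Exponents $p>2^*$ are not considered.

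The main step is a description of unbounded sequences of states. It adapts the blow-up method of Gidas and Spruck [19, 20]. Since the states need not be bounded functions, we select the scale by a concentration function, as in [21]. The obstacle forces the blow-up limit to have one sign, and the strong maximum principle then eliminates the contact force. Our critical counterexamples use the truncated Aubin–Talenti functions of [22].

Section 2 collects the hypotheses and the known results that we use. Section 3 deals with compactness, existence and multiplicity of states. Section 4 contains the results on $(\mathcal P)$.

## 2. Preliminary

**Definition 1.** Let $K\subset X$ be nonempty, closed and convex, and let $\varphi\in C^1(X,\mathbb R)$. A point $u\in K$ is *critical* for $\varphi$ on $K$ if $\langle\varphi'(u),v-u\rangle\ge0$ for all $v\in K$. A sequence $\{u_n\}\subset K$ is a *(PS) sequence* on $K$ if $\{\varphi(u_n)\}$ is bounded and, for some positive $\varepsilon_n\to0$,
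$$\langle\varphi'(u_n),v-u_n\rangle\ge-\varepsilon_n\|v-u_n\|\qquad\forall v\in K.$$

**Theorem 1** (Ekeland [23], Szulkin [9]). *Let $K$ and $\varphi$ be as above.*

*(i) If $\varphi$ is bounded below on $K$, there is a (PS) sequence with $\varphi(u_n)\to\inf_K\varphi$.*

*(ii) Suppose that every (PS) sequence has a convergent subsequence, that $0\in K$ and $\varphi(0)=0$, and that $\varphi\ge d_0>0$ on $K\cap\{\|u\|=\rho\}$. If $\varphi(e)\le0$ for some $e\in K$ with $\|e\|>\rho$, then $\varphi$ has a critical point $u$ with $\varphi(u)\ge d_0$.*

**Theorem 2** (Gidas and Spruck [19, 20]; see [24] for all $N\geq 1$). *Let $2<p<2^*$. The equation $-\Delta V=V^{p-1}$ has no bounded positive classical solution in $\mathbb R^N$, and none in a half-space with zero boundary values. The set $\mathcal V$ is nonempty, bounded in $L^\infty(\Omega)$ and compact in $X$.*

The following three hypotheses are always in force.

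- $(h)$ The function $h:[0,\infty)\to[0,\infty)$ is continuous, $h(t)>0$ for $t>0$, and $\liminf_{t\to\infty}h(t)>0$.
- $(D)$ The set $\mathcal U$ is a nonempty weakly sequentially compact subset of a Banach space. If $w_n\rightharpoonup w$ in $\mathcal U$, then $\tau(w_n)\to\tau(w)$ in $X^*$. The cost $J$ is weakly sequentially lower semicontinuous.
- $(f_1)$ The function $f:\Omega\times\mathbb R\to\mathbb R$ is a Carathéodory function.

Let $\kappa\ge0$, $\nu=\lambda\kappa$ and $p'=p/(p-1)$. The next hypotheses are assumed only where stated. All inequalities are meant for a.e. $x$.

- $(f_2)$ For each $\varepsilon>0$ there is $\alpha_\varepsilon\in L^{p'}(\Omega)$ with $|f(x,t)|\le\alpha_\varepsilon(x)+(\kappa+\varepsilon)|t|^{p-1}$ for $t\le\psi(x)$.
- $(f_3)$ For each $\varepsilon>0$ there is $\alpha_\varepsilon\in L^{p'}(\Omega)$ with $\big|f(x,t)+\kappa|t|^{p-1}\big|\le\alpha_\varepsilon(x)+\varepsilon|t|^{p-1}$ for $t\le0$.
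- $(f_4)$ There are $\alpha\in L^{p'}(\Omega)$, $\beta\ge0$ and $q\in[1,p)$ such that $h(t)/t^{q-2}\to\infty$ as $t\to\infty$ and $|f(x,t)|\le\alpha(x)+\beta t^{q-1}$ for $0\le t\le\psi(x)$.
- $(f_5)$ We have $h(0)>0$, and for each $\varepsilon>0$ there is $C_\varepsilon$ with $F(x,t):=\int_0^tf(x,s)\,ds\le\varepsilon t^2+C_\varepsilon|t|^p$ for $t\le\psi(x)$.

Together, $(f_3)$ and $(f_4)$ imply $(f_2)$. If $\psi\in L^p(\Omega)$, then $(f_2)$ implies $(f_4)$ with $q=1$. We distinguish two situations.

- **(A)** Conditions $(f_2)$ and (3) hold. If $p=2^*$, then (4) holds as well.
- **(B)** We have $p<2^*$ and $\kappa>0$, and conditions $(f_3)$, $(f_4)$ and (2) hold.

For $\xi\in X^*$, let $T(\xi)$ be the solution set of (1) with $\xi$ in place of $\mu\tau(w)$. Replacing $f(x,t)$ by $f(x,\min\{t,\psi(x)\})$ does not change (1). Hence, under $(f_2)$, we may assume that the bound in $(f_2)$ holds for all real $t$. Then
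$$\varphi_\xi(u)=\int_0^{\|u\|}s\,h(s)\,ds-\lambda\int_\Omega F(x,u)\,dx+\langle\xi,u\rangle$$
is of class $C^1$ on $X$, and $T(\xi)$ is its set of critical points on $\mathcal K_\psi$.

**Remark 1.** Under the assumptions of [1], choose $p$ with $\max\{2,q\}<p<\min\{4,2^*\}$ and take $\kappa=0$. Then $b_-=\infty$, so (A) holds for every $\lambda>0$. In [1], $\mathcal U$ is a bounded closed convex subset of $L^q(\Omega)$, and $\tau$ is weakly continuous into $L^{q'}(\Omega)$, which embeds compactly in $X^*$. Together with [1, Lemmas 1 and 2], this gives $(D)$.

## 3. Compactness and Multiplicity of Solutions for a Kirchhoff-Type Variational Inequality

**Proposition 1.** *Assume $(f_2)$, and assume (4) if $p=2^*$. If $u_n\in T(\xi_n)$, $\xi_n\to\xi$ in $X^*$ and $u_n\rightharpoonup u$ in $X$, then $u\in T(\xi)$. If $p<2^*$, then also $u_n\to u$ in $X$.*

*Proof.* The set $\mathcal K_\psi$ is weakly closed, so $u\in\mathcal K_\psi$. Put $d_n=u_n-u$. It suffices to argue along a subsequence on which $d_n\to0$ a.e., $\|u_n\|\to t$ and $\|d_n\|\to\ell$. Then $t^2=\|u\|^2+\ell^2$.

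We have $|d_n|\rightharpoonup0$ in $L^p(\Omega)$ and $|u_n|^{p-1}\le(1+\varepsilon)|d_n|^{p-1}+C_\varepsilon|u|^{p-1}$. Using $(f_2)$ and letting $\varepsilon\to0$, we get
$$\limsup_{n}\lambda\int_\Omega|f(x,u_n)||d_n|\,dx\le\nu\limsup_n|d_n|_p^p\le\nu\gamma_p\ell^p. \tag{5}$$
Take $v=u$ in the inequality for $u_n$. Since $(u_n,d_n)\to\ell^2$ and $\langle\xi_n,d_n\rangle\to0$, we obtain
$$h(t)\ell^2\le\nu\limsup_n|d_n|_p^p. \tag{6}$$
If $p<2^*$, the right side vanishes. Since $\ell>0$ would imply $h(t)>0$, we get $\ell=0$. Whenever $\ell=0$, we have $f(\cdot,u_n)\to f(\cdot,u)$ in $L^{p'}(\Omega)$, and $u\in T(\xi)$ follows by passing to the limit.

Suppose now that $p=2^*$ and $\ell>0$. By (6), $0<h(t)\le\nu\gamma_p\ell^{p-2}$. Hence $\nu>0$, and (4) gives $t\le\ell$. Therefore $u=0$ and $t=\ell$. For $v\in\mathcal K_\psi$, write the inequality for $u_n$ as
$$h(\|u_n\|)(u_n,v)-\lambda\int_\Omega f(x,u_n)v\,dx+\langle\xi_n,v-u_n\rangle\ge h(\|u_n\|)\|u_n\|^2-\lambda\int_\Omega f(x,u_n)u_n\,dx .$$
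By (5) and (4), the lower limit of the right side is at least $h(t)t^2-\nu\gamma_pt^p\ge0$. The functions $f(\cdot,u_n)$ are bounded in $L^{p'}(\Omega)$ and converge a.e., hence weakly, to $f(\cdot,0)$. It follows that $-\lambda\int_\Omega f(x,0)v\,dx+\langle\xi,v\rangle\ge0$. Thus $0\in T(\xi)$. ∎

The next proposition describes the only way in which subcritical states can be unbounded under $(f_3)$ and $(f_4)$.

**Proposition 2.** *Let $p<2^*$ and $\kappa>0$, and assume $(f_3)$ and $(f_4)$. Suppose that $\{\xi_n\}$ is bounded in $X^*$, that $u_n\in T(\xi_n)$ and that $t_n:=\|u_n\|\to\infty$. Then there is $V\in\mathcal V$ such that, along a subsequence,*
$$\frac{u_n}{t_n}\to-\frac V{\|V\|}\ \text{ in }X,\qquad\frac{h(t_n)}{t_n^{p-2}}\to\nu\|V\|^{2-p}. \tag{7}$$

*Proof.* Write $h_n=h(t_n)$. We pass to subsequences without further mention.

*Step 1: $\{u_n^+\}$ is bounded in $X$.* Put $s_n=\|u_n^+\|\le t_n$. Testing with $v=-u_n^-$ and using $(f_4)$ gives
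$$h_ns_n^2\le\lambda\int_\Omega f(x,u_n)u_n^+\,dx-\langle\xi_n,u_n^+\rangle\le C(s_n+s_n^q).$$
If $s_n\to\infty$, then $h_n\le2Cs_n^{q-2}$ for large $n$. For $q<2$ this contradicts $(h)$. For $q\ge2$ it gives $h_n\le2Ct_n^{q-2}$, which contradicts $(f_4)$.

*Step 2: normalization.* Let $c_n=(h_n/\nu)^{1/(p-2)}$ and $v_n=-u_n/c_n$. By $(h)$, the numbers $c_n$ are bounded away from zero. By Step 1, $\|v_n^-\|\le C/c_n$. Put
$$e_n=-\frac{f(x,u_n)}{\kappa c_n^{p-1}}-(v_n^+)^{p-1}.$$
By $(f_3)$, $(f_4)$ and $q<p$, for each $\varepsilon>0$ there is $a_\varepsilon\in L^{p'}(\Omega)$, independent of $n$, with
$$|e_n|\le c_n^{1-p}a_\varepsilon+\varepsilon|v_n|^{p-1}. \tag{8}$$
Choose vector fields $G_n$ with $|G_n|_2\le Cc_n^{1-p}$ and $\langle\xi_n,\phi\rangle=\nu c_n^{p-1}\int_\Omega G_n\cdot\nabla\phi\,dx$ for all $\phi\in X$.

If $0\le\phi\in X$, then $u_n-\phi\in\mathcal K_\psi$. Testing with this function and dividing by $h_nc_n=\nu c_n^{p-1}$ yields
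$$\int\nabla v_n\cdot\nabla\phi\ge\int\big((v_n^+)^{p-1}+e_n\big)\phi+\int G_n\cdot\nabla\phi. \tag{9}$$
Moreover, *equality holds in (9) for $\phi=\zeta^2v_n^+$ with $\zeta\in C_c^\infty(\mathbb R^N)$.* Indeed, since $\psi\ge0$, both functions $u_n\pm s\zeta^2u_n^-$ lie in $\mathcal K_\psi$ for small $s>0$.

*Step 3: limits of rescalings.* Extend all functions by zero outside $\Omega$. For $x_n\in\mathbb R^N$ and $\rho_n\in(0,1]$, put $\Omega_n=(\Omega-x_n)/\rho_n$ and
$$V_n(y)=\rho_n^{\frac2{p-2}}v_n(x_n+\rho_ny),\quad E_n(y)=\rho_n^{\frac{2(p-1)}{p-2}}e_n(x_n+\rho_ny),\quad H_n(y)=\rho_n^{\frac p{p-2}}G_n(x_n+\rho_ny).$$
Then (9) and its equality case hold for $V_n,E_n,H_n$ on $\Omega_n$. Suppose that $\{V_n^+\}$ is bounded in $L^p_{\rm loc}(\mathbb R^N)$ and that one of the following holds:

- $\rho_n\to0$, and $\Omega_n$ converges locally to a set $D$ that is $\mathbb R^N$ or a half-space;
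- $\rho_n=1$, $x_n=0$ and $c_n\to\infty$, in which case we put $D=\Omega$.

We claim that $V_n\to V$ strongly in $L^p_{\rm loc}(\mathbb R^N)$ and weakly in $H^1_{\rm loc}(\mathbb R^N)$, where $V\ge0$, $V=0$ a.e. outside $D$, and $-\Delta V=V^{p-1}$ in $D$.

Let $\theta=\frac{2p}{p-2}-N$, which is positive because $p<2^*$. The rescaling multiplies each of
$$\int|\nabla v_n^-|^2,\qquad\int(v_n^-)^p,\qquad\int|G_n|^2,\qquad\int|c_n^{1-p}a_\varepsilon|^{p'}$$
by $\rho_n^\theta$, where $a_\varepsilon$ is rescaled like $e_n$. Hence, in both cases, $\nabla V_n^-\to0$ and $H_n\to0$ in $L^2$, and $V_n^-\to0$ in $L^p$. Since $\varepsilon$ is arbitrary in (8), also $E_n\to0$ in $L^{p'}_{\rm loc}$. For fixed $\zeta\in C_c^\infty(\mathbb R^N)$, the equality case of (9) now gives
$$\int|\nabla(\zeta V_n^+)|^2=\int(V_n^+)^2|\nabla\zeta|^2+\int\zeta^2(V_n^+)^p+o(1)\big(1+|\nabla(\zeta V_n^+)|_2\big). \tag{10}$$
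Thus $\{V_n\}$ is bounded in $H^1_{\rm loc}(\mathbb R^N)$. By Rellich's theorem it converges in the stated sense to some $V\ge0$ that vanishes outside $D$.

By (9), the distribution $\sigma=-\Delta V-V^{p-1}\in H^{-1}_{\rm loc}(D)$ is nonnegative. By mollification, it is nonnegative on every nonnegative $H^1$ function with compact support in $D$. Weak lower semicontinuity in (10) shows that
$$\langle\sigma,\zeta^2V\rangle=\int|\nabla(\zeta V)|^2-\int V^2|\nabla\zeta|^2-\int\zeta^2V^p\le0\qquad\forall\zeta\in C_c^\infty(D).$$
If $V=0$, then $\sigma=0$. Otherwise $V$ is a nontrivial nonnegative superharmonic function on the connected set $D$. By the strong maximum principle, $V\ge m_\zeta>0$ a.e. on $\operatorname{supp}\zeta$. Hence
$$0\le m_\zeta\langle\sigma,\zeta^2\rangle\le\langle\sigma,\zeta^2V\rangle\le0 .$$
So $\sigma=0$, and the claim is proved.

*Step 4: $\{v_n^+\}$ is bounded in $L^p(\Omega)$.* Suppose that $|v_n^+|_p\to\infty$, and define
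$$Q_n(\rho)=\rho^\theta\max_{x\in\mathbb R^N}\int_{B(x,\rho)}(v_n^+)^p .$$
Each $Q_n$ is continuous and $Q_n(0+)=0$. Covering $\Omega$ by finitely many balls shows that $Q_n(\rho)\to\infty$ for each fixed $\rho>0$. Thus the least root $\rho_n$ of $Q_n(\rho)=1$ exists for large $n$, and $\rho_n\to0$.

Let $x_n$ attain the maximum for $\rho=\rho_n$. The ball $B(x_n,\rho_n)$ meets $\Omega$, and $\partial\Omega$ is smooth. So $\Omega_n$ converges to $\mathbb R^N$ or to a half-space. Since $\int_{B(y,1)}(V_n^+)^p\le1$ for all $y$, with equality at $y=0$, Step 3 applies. It gives a weak solution $V\geq0$ of $-\Delta V=V^{p-1}$ in $D$, with zero trace on $\partial D$, such that
$$\int_{B(y,1)}V^p\le\int_{B(0,1)}V^p=1\qquad\forall y\in\mathbb R^N .$$
The potential $V^{p-2}$ is bounded in $L^{p/(p-2)}$ uniformly on unit balls, and $p/(p-2)>N/2$. Standard interior and boundary estimates therefore show that $V$ is a bounded classical solution. It is nontrivial, hence positive in $D$. This contradicts Theorem 2.

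*Step 5: conclusion.* Taking $\zeta=1$ on $\Omega$ in the equality case of (9), we have
$$\|v_n^+\|^2=|v_n^+|_p^p+\int_\Omega e_nv_n^++\int_\Omega G_n\cdot\nabla v_n^+. \tag{11}$$
By Step 4, (8) and the bound on $\|v_n^-\|$, the sequence $\|v_n\|=t_n/c_n$ is bounded. Hence $c_n\to\infty$. The second case of Step 3 gives $v_n\rightharpoonup V$ in $X$, where $V\ge0$ and $-\Delta V=V^{p-1}$ in $\Omega$. By (11), $\|v_n\|^2\to|V|_p^p=\|V\|^2$, so the convergence is strong.

Testing the inequality for $u_n$ with $v=0$ gives $h_nt_n^2\le C(t_n^p+t_n)$. Therefore $\|v_n\|^{p-2}=\nu t_n^{p-2}/h_n$ is bounded away from zero. Thus $V\ne0$, so $V\in\mathcal V$, and (7) follows. ∎

**Proposition 3.** *Assume (A) or (B).*

*(i) For each $M>0$, the union of the sets $T(\xi)$ with $\|\xi\|_{X^*}\le M$ is bounded in $X$.*

*(ii) Every (PS) sequence of $\varphi_\xi$ on $\mathcal K_\psi$ has a subsequence converging weakly to an element of $T(\xi)$. The convergence is strong if $p<2^*$.*

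*Proof.* (i) Under (A), testing with $v=0$ gives
$$h(\|u\|)\|u\|^2\le(\nu+\lambda\varepsilon)\gamma_p\|u\|^p+(C_\varepsilon+M)\|u\|\qquad\text{for }u\in T(\xi).$$
By (3), this bounds $\|u\|$ once $\varepsilon$ is small. Under (B), an unbounded sequence would give $\nu\|V\|^{2-p}\in[b_-,b_+]$ for some $V\in\mathcal V$, by (7). This is excluded by (2).

(ii) Each term $u_n$ of a (PS) sequence minimizes the convex function $v\mapsto\langle\varphi_\xi'(u_n),v\rangle+\varepsilon_n\|v-u_n\|$ over $\mathcal K_\psi$. The sum rule for subdifferentials gives $\eta_n\in X^*$ with $\|\eta_n\|_{X^*}\le\varepsilon_n$ and $\langle\varphi_\xi'(u_n)+\eta_n,v-u_n\rangle\ge0$ for all $v\in\mathcal K_\psi$. In other words, $u_n\in T(\xi+\eta_n)$. Now apply (i) and Proposition 1. ∎

**Theorem 3.** *Assume (A) or (B).*

*(i) If (A) holds, then $S(w)\ne\emptyset$ for all $\mu>0$ and $w\in\mathcal U$.*

*(ii) If $(f_5)$ holds, there is $\mu_*>0$ such that $S(w)\neq\emptyset$ for all $\mu<\mu_*$ and $w\in\mathcal U$.*

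*(iii) Suppose that $p<2^*$, that $(f_5)$ holds, and that $\varphi_0(e)<0$ for some $e\in\mathcal K_\psi$. Then, after decreasing $\mu_*$, each $S(w)$ with $\mu<\mu_*$ has at least two elements, and at least three if (A) holds. Such an $e$ exists whenever $(f_3)$ holds and $b_+<\nu\gamma_p$.*

*Proof.* Put $\xi=\mu\tau(w)$. By $(D)$, the number $M=\sup_{w\in\mathcal U}\|\tau(w)\|_{X^*}$ is finite.

(i) Choose $b'$ and $\varepsilon>0$ with $(\nu+\lambda\varepsilon)\gamma_p<b'<b_-$. By $(f_2)$,
$$\varphi_\xi(u)\ge\tfrac1p\big(b'-(\nu+\lambda\varepsilon)\gamma_p\big)\|u\|^p-C(1+\|u\|).$$
So $\varphi_\xi$ is bounded below, and Theorem 1(i) and Proposition 3(ii) give a solution. If $p<2^*$, this solution minimizes $\varphi_\xi$ on $\mathcal K_\psi$.

(ii) By $(f_5)$ there are $d,\rho>0$ such that $\varphi_0(u)\ge d\|u\|^2$ on $K_\rho=\{u\in\mathcal K_\psi:\|u\|\le\rho\}$. If $\mu M\le d\rho/4$, then
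$$\varphi_\xi(u)\ge d\rho^2/8\qquad\text{for }u\in\mathcal K_\psi,\ \rho/2\le\|u\|\le\rho. \tag{12}$$
Also $-\mu M\rho\le\inf_{K_\rho}\varphi_\xi\le0$. Apply Theorem 1(i) on $K_\rho$. By (12), the resulting sequence eventually satisfies $\|u_n\|<\rho/2$. By convexity it is then a (PS) sequence on $\mathcal K_\psi$. Proposition 3(ii) gives $u_1\in S(w)$.

(iii) The convergence in (ii) is now strong, so $-\mu M\rho\le\varphi_\xi(u_1)\le0$. Since $\varphi_0(e)<0$, we have $\|e\|>\rho$. For small $\mu$ we also have $\varphi_\xi(e)<-\mu M\rho$, uniformly in $w$. Theorem 1(ii), (12) and Proposition 3(ii) give a solution $u_2$ with $\varphi_\xi(u_2)>0$. Under (A), the minimizer $u_3$ from (i) satisfies $\varphi_\xi(u_3)\le\varphi_\xi(e)<\varphi_\xi(u_1)$. These solutions have different energies and so are distinct.

Finally, suppose that $(f_3)$ holds and $b_+<\nu\gamma_p$. Choose $0\le W\in X$ with $\|W\|=1$ and $\nu|W|_p^p>b_+$. Then $-sW\in\mathcal K_\psi$ for $s>0$, and
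$$\limsup_{s\to\infty}\,p\,s^{-p}\varphi_0(-sW)\le b_+-\nu|W|_p^p<0.\qquad∎$$

**Remark 2.** Two solutions are asserted in [1, Theorem 3] for large $\lambda$ and small $\mu$. The proof there constructs a nonnegative function $e$ of negative energy and tacitly uses $e\le\psi$. With this proviso, Theorem 3(iii) gives three solutions. Some proviso is needed: if $\psi=0$, $\tau=0$ and $f(x,t)=\min\{(t^+)^3,1\}$, then testing with $v=0$ shows that $S(w)=\{0\}$. We do not use [1, Theorem 3].

## 4. Existence and Nonexistence of Optimal Controls

The two lemmas below are used to prove necessity at the critical exponent. For smooth $Y\ge0$ we write $r(Y)=\Delta Y+Y^{p-1}$.

**Lemma 1.** *Let $p=2^*$, let $\omega\subset\Omega$ be nonempty and open, and let $\delta>0$. There is $0\le Y\in C_c^\infty(\omega)$ with*
$$\big|\|Y\|^2-S_N^{N/2}\big|+|Y|_2+|r(Y)|_\infty\le\delta .$$

*Proof.* Fix $x_0\in\omega$ and $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on a ball $B$ centered at $x_0$. The Aubin–Talenti functions
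$$U_\varepsilon(x)=[N(N-2)\varepsilon^2]^{\frac{N-2}4}(\varepsilon^2+|x-x_0|^2)^{-\frac{N-2}2}$$
satisfy $r(U_\varepsilon)=0$ and $\int_{\mathbb R^N}|\nabla U_\varepsilon|^2=S_N^{N/2}$. As $\varepsilon\to0$, their $C^2$ norms and Dirichlet integrals on $\mathbb R^N\setminus B$ tend to zero. Hence $|r(\chi U_\varepsilon)|_\infty\to0$ and $\|\chi U_\varepsilon\|^2\to S_N^{N/2}$. The functions $\chi U_\varepsilon$ are bounded in $L^{2^*}(\Omega)$ and tend to zero a.e., so $|\chi U_\varepsilon|_2\to0$. Take $Y=\chi U_\varepsilon$ with $\varepsilon$ small. ∎

For $p=2^*$, $\nu>0$ and $t>0$, define
$$E(t)=S_N^{N/2}\Big(\frac{h(t)}\nu\Big)^{\frac2{p-2}},\qquad R(t)=\frac{t^2}{E(t)}=\Big(\frac{\nu\gamma_pt^{p-2}}{h(t)}\Big)^{\frac2{p-2}} .$$
Thus $E(t)$ is the Dirichlet integral of one bubble when the Kirchhoff coefficient equals $h(t)$. Condition (3) says that $\limsup_{t\to\infty}R(t)<1$, and (4) says that $R\le1$.

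**Lemma 2.** *Let $p=2^*$ and $\nu>0$. If (3) or (4) fails, then at least one of the following holds.*

*(I) There are $0<s<t$ with $t^2=s^2+E(t)$ and $h(s)\ne h(t)$.*

*(II) There are $t_n\to\infty$ and integers $k_n\ge1$ with $R(t_n)/k_n\to1$.*

*Proof.* Suppose that (I) fails. On the open set $O=\{t>0:R(t)>1\}$, put $s(t)=(t^2-E(t))^{1/2}$. Then
$$h(s(t))=h(t),\qquad R(s(t))=R(t)-1\qquad(t\in O). \tag{13}$$

We first show that $O$ has no bounded component $(t_0,t_1)$. For such a component, $R(t_1)=1$. So $s(t)\to0$ as $t\uparrow t_1$, and (13) gives $h(0)=h(t_1)>0$. In particular $R(0+)=0$, so $t_0>0$ and $R(t_0)=1$. The same argument at $t_0$ gives $h(t_0)=h(0)$. Hence $t_0^2=E(t_0)=E(t_1)=t_1^2$, which is absurd. Thus $O$ is empty or a half-line.

If $O$ is empty, then (4) holds and (3) fails. So $\limsup_{t\to\infty}R(t)=1$, and (II) holds with $k_n=1$.

If $O$ is a half-line, let $L=\liminf_{t\to\infty}R(t)\ge1$. If $L=1$, then (II) holds with $k_n=1$. If $L=\infty$, then $R$ takes integer values at arbitrarily large $t$, and (II) holds again. If $1<L<\infty$, then $s(t)=t(1-1/R(t))^{1/2}\to\infty$ as $t\to\infty$, and (13) gives $L\le L-1$. So this last case does not occur. ∎

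**Theorem 4.** *Problem $(\mathcal P)$ has a solution in each of the following cases.*

*(i) Condition (A) holds, and $\mu>0$ is arbitrary.*

*(ii) Condition (B) holds and $(\mathcal P)$ is feasible. Under (B), feasibility holds for all small $\mu$ if $(f_5)$ is satisfied.*

*(iii) We have $p<2^*$ and $\kappa>0$, conditions $(f_3)$ and $(f_4)$ hold, $(\mathcal P)$ is feasible, and $J(w,u)\to\infty$ as $|u|_1\to\infty$, uniformly in $w\in\mathcal U$.*

*Proof.* Feasibility in (i), and the last assertion of (ii), follow from Theorem 3. Let $(w_n,u_n)$ be a minimizing sequence. In cases (i) and (ii), $\{u_n\}$ is bounded in $X$ by Proposition 3(i). In case (iii), $\{u_n\}$ is bounded in $L^1(\Omega)$. If it were unbounded in $X$, then (7) would give $|u_n|_1/\|u_n\|\to|V|_1/\|V\|>0$ along a subsequence with $\|u_n\|\to\infty$, which is impossible.

We may therefore assume that $w_n\rightharpoonup w_0\in\mathcal U$ and $u_n\rightharpoonup u_0$ in $X$. By $(D)$, $\tau(w_n)\to\tau(w_0)$ in $X^*$. Proposition 1 gives $u_0\in S(w_0)$. Since $J(w_0,u_0)\le\liminf_nJ(w_n,u_n)$, the pair $(w_0,u_0)$ is optimal. ∎

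Case (iii) covers the tracking cost
$$J(w,u)=|u-u_d|_2^2+|w-w_d|_2^2,\qquad u_d,w_d\in L^2(\Omega), \tag{14}$$
even when (2) fails. We now come to the main result.

**Theorem 5.** *Fix $\Omega$, $\psi$, a function $h$ satisfying $(h)$, a finite exponent $p\in(2,2^*]$, and numbers $\kappa,\lambda,\mu>0$. The following statements are equivalent.*

*(a) For every $f$ satisfying $(f_1)$, $(f_3)$, $(f_4)$ and every $(\mathcal U,\tau,J)$ satisfying $(D)$, problem $(\mathcal P)$ has a solution whenever it is feasible.*

*(b) Either $p<2^*$ and (2) holds, or $p=2^*$ and both (3) and (4) hold.*

*If (b) fails, there is a feasible problem without a solution in which $\mathcal U$ is a closed ball of $L^2(\Omega)$, $\tau(w)=w/\mu$ and $J\ge0$. For $p=2^*$, the cost can be taken of the form (14).*

*Proof.* Theorem 4 shows that (b) implies (a). Suppose that (b) fails, and let $\tau(w)=w/\mu$. The embedding $L^2(\Omega)\subset X^*$ is compact, so $(D)$ holds in all the examples below. We always take $f(x,t)=0$ for $t\ge0$, so that $(f_4)$ holds with $q=1$. Since $\psi\ge0$, every nonpositive $u\in X$ with
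$$w=\lambda f(x,u)+h(\|u\|)\Delta u \tag{15}$$
belongs to $S(w)$.

*Case 1: $p<2^*$.* Since (2) fails and $h$ is continuous, there are $V\in\mathcal V$ and a strictly increasing sequence $t_n\to\infty$ with $h(t_n)/t_n^{p-2}\to\nu\|V\|^{2-p}$. Put $c_n=t_n/\|V\|$. Then $\delta_n:=h(t_n)c_n^{2-p}-\nu\to0$. Choose a continuous function $\delta$ on $[0,\infty)$ with $\delta(c_n)=\delta_n$ and $\delta(s)\to0$ as $s\to\infty$. Define
$$\lambda f(x,t)=-\big(\nu+\delta(t^-/V(x))\big)(t^-)^{p-1}.$$
The function $V$ is bounded and positive in $\Omega$, so $(f_1)$ and $(f_3)$ hold. The functions $u_n=-c_nV$ satisfy (15) with $w=0$. Let $\mathcal U$ be the closed unit ball of $L^2(\Omega)$ and let
$$J(w,u)=\int_\Omega\frac{dx}{1+u^2}+|w|_2^2 .$$
Then $J>0$ and $J(0,u_n)\to0$. Hence the infimum is not attained.

In the remaining cases $p=2^*$. We construct $u_n\in S(w_n)$ with $(w_n,u_n)\to(w_d,u_d)$ in $L^2(\Omega)\times L^2(\Omega)$ and $u_d\notin S(w_d)$. This suffices: on a closed ball containing all $w_n$, the cost (14) then has infimum $0$, which is not attained. By Lemma 2, we may assume (I) or (II).

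*Case 2: $p=2^*$ and (I) holds.* Take $f(x,t)=-\kappa(t^-)^{p-1}$, and let $s,t$ be as in (I). Let $\omega_0,\omega_1\subset\Omega$ be disjoint balls. Choose $0\le y\in C_c^\infty(\omega_0)$ with $\|y\|=s$. Let $Y_n\in C_c^\infty(\omega_1)$ be given by Lemma 1 with $\delta=1/n$.

Put $c=(h(t)/\nu)^{1/(p-2)}$. Then $c^2\|Y_n\|^2\to E(t)=t^2-s^2$. So, for large $n$, there are $\theta_n\to1$ such that $u_n=-\theta_ny-cY_n$ has norm exactly $t$. The controls given by (15) satisfy
$$w_n=-h(t)\theta_n\Delta y-\nu(\theta_ny)^{p-1}-h(t)c\,r(Y_n)\ \longrightarrow\ w_d:=-h(t)\Delta y-\nu y^{p-1}$$
uniformly. Moreover, $u_n\to u_d:=-y$ in $L^2(\Omega)$. If $u_d\in S(w_d)$, then testing with $v=0$ and with $v=2u_d$ gives
$$h(s)s^2=\nu|y|_p^p+\int_\Omega w_d\,y\,dx=h(t)s^2 .$$
This contradicts (I).

*Case 3: $p=2^*$ and (II) holds.* We may assume that $h_n:=h(t_n)\to m\in(0,\infty]$. Let $\omega_0,\omega_1,\dots$ be pairwise disjoint balls in $\Omega$. We first choose functions $0\le y_n\in C_c^\infty(\omega_0)$ such that $\|y_n\|/t_n\to0$ and
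$$-y_n\to u_d,\qquad-h_n\Delta y_n-\nu y_n^{p-1}\to w_d\qquad\text{in }L^2(\Omega), \tag{16}$$
where $u_d\notin S(w_d)$ for every $f$ with $f(\cdot,0)=0$.

If $m=\infty$, fix a nonzero $\phi\in C_c^\infty(\omega_0)$ with $\phi\geq0$, and put $y_n=\phi/h_n$. Then $u_d=0$ and $w_d=-\Delta\phi$. If $0\in S(w_d)$, testing with $v=-\phi$ gives $0\ge\|\phi\|^2$, which is false.

If $m<\infty$, apply Lemma 1 with $\delta=2^{-j}$ in pairwise disjoint balls of $\omega_0$ to obtain functions $Y_j$, $j\ge1$. Put
$$y_n=(h_n/\nu)^{\frac1{p-2}}\sum_{j\le t_n}Y_j .$$
Then $\|y_n\|^2=O(t_n)$, and
$$-h_n\Delta y_n-\nu y_n^{p-1}=-h_n(h_n/\nu)^{\frac1{p-2}}\sum_{j\le t_n}r(Y_j)$$
converges uniformly. So (16) holds with $u_d=-(m/\nu)^{1/(p-2)}\sum_jY_j$. This function does not belong to $X$, because the balls are disjoint and $\sum_j\|Y_j\|^2=\infty$. Hence $u_d\notin S(w_d)$.

Next, let $Z_n\in C_c^\infty(\omega_n)$ be a sum of $k_n$ functions from Lemma 1 with disjoint supports, chosen so that
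$$\big|\|Z_n\|^2-k_nS_N^{N/2}\big|+t_n|Z_n|_2+h_nt_n|r(Z_n)|_\infty\to0 .$$
After discarding finitely many terms, we have $\|y_n\|<t_n$. Put
$$c_n=\frac{(t_n^2-\|y_n\|^2)^{1/2}}{\|Z_n\|},\qquad u_n=-y_n-c_nZ_n .$$
Then $\|u_n\|=t_n$, $c_n=O(t_n)$ and $u_n\to u_d$ in $L^2(\Omega)$. By (II),
$$c_n^2(\nu/h_n)^{\frac2{p-2}}=(1+o(1))\,R(t_n)/k_n\to1 .$$
Thus $\delta_n:=h_nc_n^{2-p}-\nu\to0$. With $M_n=c_n|Z_n|_\infty$, define
$$\lambda f(x,t)=-\nu(t^-)^{p-1}-\sum_{n\ge1}\delta_n\mathbf 1_{\omega_n}(x)\min\{t^-,M_n\}^{p-1}.$$
This function satisfies $(f_1)$. Given $\varepsilon>0$, only finitely many $n$ have $|\delta_n|>\lambda\varepsilon$, and the corresponding terms are bounded. So $(f_3)$ holds as well. The controls given by (15) are
$$w_n=-h_n\Delta y_n-\nu y_n^{p-1}-h_nc_n\,r(Z_n).$$
They converge to $w_d$ in $L^2(\Omega)$, which completes the construction. ∎

We finally specialize to Kirchhoff's coefficient.

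**Theorem 6.** *Let $h(t)=a+bt^2$ with $a,b>0$, and let $\kappa=1$. Let $\Lambda$ be the set of $\lambda>0$ for which statement (a) of Theorem 5 holds.*

*(i) If $2<p<2^*$ and $p\ne4$, then $\Lambda=(0,\infty)$.*

*(ii) If $p=4$ and $N\le3$, then $(0,\infty)\setminus\Lambda=\{b\|V\|^2:V\in\mathcal V\}$, and this set is nonempty and finite.*

*(iii) If $p=2^*$, then $\Lambda=\emptyset$ for $N=3$, $\Lambda=(0,bS_4^2)$ for $N=4$, and $\Lambda=(0,\lambda_N]$ for $N\ge5$, where*
$$\lambda_N=(N-2)\,S_N^{\frac N{N-2}}\Big(\frac a{N-4}\Big)^{\frac{N-4}{N-2}}\Big(\frac b2\Big)^{\frac2{N-2}}. \tag{17}$$

*Proof.* (i) We have $b_-=b_+=\infty$ for $p<4$ and $b_-=b_+=0$ for $p>4$. In both cases (2) holds for every $\lambda>0$.

(ii) Here $b_-=b_+=b$, so (2) fails exactly when $\lambda=b\|V\|^2$ for some $V\in\mathcal V$. The functional $\Phi(W)=\frac12\|W\|^2-\frac14|W|_4^4$ is analytic on $X$, and its Hessian is a compact perturbation of the identity. By the Łojasiewicz–Simon inequality [25], for each critical point $V$ there are $C>0$ and $\vartheta\in(0,\frac12]$ such that
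$$|\Phi(W)-\Phi(V)|^{1-\vartheta}\le C\|\Phi'(W)\|_{X^*}\qquad\text{for all }W\text{ near }V .$$
Hence $\Phi$ is locally constant on $\mathcal V$, where it equals $\frac14\|\cdot\|^2$. Since $\mathcal V$ is nonempty and compact, the assertion follows.

(iii) If $N=3$, then $b_-=0$ and (3) fails. If $N=4$, then (3) reads $\lambda<bS_4^2$, and it implies (4). If $N\ge5$, then $b_-=\infty$, and (4) reads
$$\lambda\le S_N^{N/(N-2)}\min_{s>0}\,(a+bs)s^{-2/(N-2)}.$$
The minimum is attained at $s=2a/(b(N-4))$, which gives (17). ∎

**Remark 3.** If $h$ is strictly increasing and (4) fails, then (I) holds. Case 2 of the proof of Theorem 5 uses only the values of $f$ for $t\le0$. So for $h(t)=a+bt^2$, nonexistence already occurs with the pure power $f=|t|^{2^*-2}t$ and the cost (14). This applies to every $\lambda$ if $N=3$, to $\lambda>bS_4^2$ if $N=4$, and to $\lambda>\lambda_N$ if $N\ge5$.

**Remark 4.** Let $N\le3$, $4<p<2^*$, $h(t)=a+bt^2$ and $f=|t|^{p-2}t$. If $\psi\in L^p(\Omega)$, then for every $\lambda>0$ and all small $\mu$, Theorems 3 and 4 give at least two states for each control, and an optimal pair.

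The obstacle is essential here. Suppose that $\psi\equiv\infty$, so that $(f_4)$ fails. By [26], the equation $-\Delta W=|W|^{p-2}W$ has solutions $W_j\in X$ with $\|W_j\|\to\infty$. Choose $c_j>0$ with $a+bc_j^2\|W_j\|^2=\lambda c_j^{p-2}$. Then $c_j^{p-2}\ge a/\lambda$, and the functions $\pm c_jW_j$ form an unbounded subset of $T(0)$. By the uniform boundedness principle, some continuous linear cost is unbounded below on $T(0)$.
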